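\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mbar}{\bar m}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title[A Direct Proof of the Logistic Coreset Guarantee]
{A Direct Proof of the Coreset Guarantee\\ for Bayesian Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coreset lets a Bayesian inference algorithm work with a small weighted sample
in place of a large dataset. Huggins, Campbell and Broderick proposed an
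importance sampling algorithm whose output, with high probability, approximates
the logistic regression log-likelihood to relative error $\eps$ throughout a
ball of parameters. Their analysis invokes the general theory of sensitivity
sampling. We give a short direct proof of their guarantee, for the same
algorithm and the same sample size formula, for every $0<\eps\le1$. It uses four
textbook inequalities and no coreset or uniform convergence theorem. The main
observation is that two extra coordinates, the average loss and its logarithm,
allow the reweighted losses to be distinguished by affine inequalities. For
$\eps>1$ we prove the guarantee with $\eps$ in place of $\eps^2$ in the sample
size, and we show that the unmodified statement is false for large $\eps$.
\end{abstract}

\maketitle

\section{Introduction}

Posterior inference typically evaluates the log-likelihood many times, and each
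evaluation requires a pass over the data. When the dataset is large, one remedy
is to replace it beforehand by a \emph{coreset}, a small weighted subset with
nearly the same log-likelihood function. Huggins, Campbell and
Broderick~\cite{HCB} developed this approach for logistic regression. They use a
clustering to bound the influence, or \emph{sensitivity}, of each observation,
and then sample in proportion to the bounds. If the bounds have mean $\mbar$ and
the covariates have dimension $D$, their main theorem says that on the order of
\[
\frac{\mbar}{\eps^{2}}\bigl[(D+1)\ln\mbar+\ln(1/\delta)\bigr]
\]
draws give relative error $\eps$ on a prescribed ball of parameters, with
probability at least $1-\delta$.

The probabilistic work in that theorem is done by a result of Braverman, Feldman
and Lang~\cite{BFL}, who sharpened the framework of Feldman and
Langberg~\cite{FL}. The framework reduces coresets to approximations of range
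spaces, and these are supplied by the theorem of Li, Long and
Srinivasan~\cite{LLS}. The simplest proof we know of the last theorem, for set
systems, is that of Csik\'os and Mustafa~\cite{CM}. It establishes a preliminary
approximation theorem with an extra logarithm, deduces a packing lemma, proves a
second approximation theorem by chaining, and composes the two.

This route also needs a dimension bound. The bound $D+1$ in~\cite{HCB} concerns
the unweighted losses, whereas the sampling theorem involves the losses divided
by their sampling probabilities (see \cite[Theorem~9]{MSSW}). For the reweighted
losses, Munteanu et al.~\cite[Lemma~11]{MSSW} obtain $D+1$ times the number of
distinct weights, which costs a logarithmic factor after rounding. Tolochinsky
et al.~\cite{TJF} work with a bound of order $D^2$. Neither bound gives the
sample size above. Other analyses bypass the framework~\cite{MMR,AMOP}, but they
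concern different sampling distributions, and rely on a complexity measure of
the data or on a regularizer.

We prove the guarantee directly. Each reweighted loss is a Lipschitz function of
three bounded quantities whose level sets are described by affine inequalities
in $D+2$ variables, whatever the weights may be. The pigeonhole principle then
gives small nets, a geometric series bounds a moment of the error, and Markov's
inequality finishes the proof when $\mbar\ge2$. The reduction to range spaces,
the two approximation theorems and the dimension bound are not needed. When
$\mbar<2$, the factor $\ln\mbar$ can be arbitrarily small, and one more short
lemma covers this case. The result is the theorem of~\cite{HCB} for all
$0<\eps\le1$. That theorem is worded for all $\eps>0$. We show that it needs a
correction for large $\eps$, and we prove a corrected form.

The probabilistic devices are classical. Bounding a packing by random tests is
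due to Dudley~\cite{Dudley78}, and random thresholds appear in
Pollard~\cite{Pollard}. Our geometric series is the chaining of Kolmogorov and
Dudley~\cite{Dudley67}. Bounding the error in terms of itself follows
Rudelson~\cite{Rudelson}, and high moments are used to analyze importance
sampling in~\cite{CP,WY,AMOP}. Splitting the logistic loss into a piecewise
linear part and a bounded remainder is also familiar~\cite{MMR,AMOP}. What we
have not seen elsewhere is the treatment of the weights in Lemma~\ref{lem:net}
and the argument for small $\mbar$ in Lemma~\ref{lem:width}.
Section~\ref{sec:coresets} states the results, and the appendices contain
complete proofs.

\section{Problem Setting}

The dataset $\mathcal D$ consists of covariates $X_n\in\R^D$ and labels
$Y_n\in\{-1,1\}$, for $n=1,\dots,N$. Put $Z_n=Y_nX_n$ and
$\phi(s)=\ln(1+e^{-s})$. The logistic log-likelihood and its counterpart with
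weights $\gamma_n\ge0$ are
\[
\mathcal L(\theta)=-\sum_{n=1}^N\phi(Z_n\cdot\theta),
\qquad
\tilde{\mathcal L}(\theta)=-\sum_{n=1}^N\gamma_n\phi(Z_n\cdot\theta).
\]
The observations of positive weight form an \emph{$\eps$-coreset} for the
parameter space $\Theta$ if
\begin{equation}\label{eq:coreset}
|\tilde{\mathcal L}(\theta)-\mathcal L(\theta)|\le\eps|\mathcal L(\theta)|
\qquad\text{for all }\theta\in\Theta.
\end{equation}
The prior plays no role in this condition. The range of interest is $\eps<1$,
since otherwise the empty set qualifies. Unless stated otherwise, $\theta$
ranges over $\Theta=\ball_R=\{\theta\in\R^D:\|\theta\|_2\le R\}$. For a random
variable $U$ we write $\|U\|_{L^q}=(\E|U|^q)^{1/q}$.

\section{Coresets for Logistic Regression}\label{sec:coresets}

\subsection{Coreset Construction}

A \emph{$k$-clustering} assigns each $Z_n$ to the nearest of $k$ given centers,
with ties broken arbitrarily. Let $G_i^{(-n)}$ be the $i$th cluster with
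observation $n$ removed, counting repeated points with multiplicity, and let
$\bar Z_i^{(-n)}$ be its mean. Following~\cite{HCB}, define
\begin{equation}\label{eq:m}
m_n=\frac{N}{1+\sum_{i=1}^k|G_i^{(-n)}|\,e^{-R\|\bar Z_i^{(-n)}-Z_n\|_2}},
\qquad
\mbar=\frac1N\sum_{n=1}^N m_n,
\end{equation}
where empty clusters contribute nothing. Note that $1\le m_n\le N$.
Algorithm~\ref{alg} is the construction of~\cite{HCB}, in which $c$ is a
universal constant.

\begin{algorithm}[t]
\caption{The sampling algorithm of Huggins, Campbell and Broderick}\label{alg}
\begin{algorithmic}[1]
\Require $\mathcal D$, a $k$-clustering, $R>0$, $\eps>0$, $\delta\in(0,1)$
\State Compute $m_1,\dots,m_N$ and $\mbar$ from \eqref{eq:m}, and set
       $p_n\gets m_n/(N\mbar)$
\State $\Lambda\gets(D+1)\ln\mbar+\ln(1/\delta)$
\State $M\gets\lceil c\,\mbar\Lambda/\eps^2\rceil$
\State Draw $(K_1,\dots,K_N)\sim\mathrm{Multinomial}(M;p_1,\dots,p_N)$
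\State \Return the observations with $K_n>0$, weighted by
       $\gamma_n=K_n/(p_nM)$
\end{algorithmic}
\end{algorithm}

For $\psi=\phi$, the next lemma is the sensitivity bound of~\cite{HCB}. We
reprove it by the same use of Jensen's inequality, observing that the argument
also applies to the reciprocal of the loss.

\begin{lemma}\label{lem:sens}
Let $\psi$ be either $\phi$ or $1/\phi$. For all $n$ and all $\theta\in\ball_R$,
\[
\psi(Z_n\cdot\theta)\le\frac{m_n}{N}\sum_{\ell=1}^N\psi(Z_\ell\cdot\theta).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $\delta\in(0,1)$ and $R>0$, and take $c=10^7$. For every
dataset and every $k$-clustering, Algorithm~\ref{alg} returns an $\eps$-coreset
for $\ball_R$ with probability at least $1-\delta$, and it takes $O(Nk)$ time.
The same holds for $\eps>1$ if $\eps^2$ is replaced by $\eps$ in the definition
of $M$.
\end{theorem}

The running time counts an operation on vectors in $\R^D$, or a binomial draw,
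as one step. This matches the accounting in~\cite{HCB}.

\subsection{Sampling Error Bounds}

Realize $K_1,\dots,K_N$ as the counts of independent indices $I_1,\dots,I_M$
with distribution $(p_n)$. Define the average loss, the reweighted losses, and
their widths by
\[
F(\theta)=\frac1N\sum_{n=1}^N\phi(Z_n\cdot\theta),\qquad
g_n(\theta)=\frac{\phi(Z_n\cdot\theta)}{m_nF(\theta)},\qquad
w_n=1-\inf_\theta g_n(\theta).
\]
By Lemma~\ref{lem:sens}, $g_n$ takes values in $[1-w_n,1]\subseteq[0,1]$. Put
$\mu=M/\mbar$. The sum $\sum_jg_{I_j}(\theta)$ has mean $\mu$ and equals
$\mu\tilde{\mathcal L}(\theta)/\mathcal L(\theta)$. Condition~\eqref{eq:coreset}
therefore says exactly that $V\le\eps\mu$, where
\[
V=\sup_\theta\Bigl|\sum_{j=1}^M g_{I_j}(\theta)-\mu\Bigr|.
\]
To bound $V$, we first approximate the sampled loss vectors by a small finite
set. Write
\[
\bg(\theta)=(g_{I_1}(\theta),\dots,g_{I_M}(\theta)),\qquad
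W=\sum_{j=1}^Mw_{I_j},\qquad d=D+2.
\]

\begin{lemma}\label{lem:net}
Fix $I_1,\dots,I_M$ and an integer $t\ge1$. The set
$T=\{\bg(\theta):\theta\in\Theta\}$ has a subset of at most $(4t)^{2d}$ points
that comes within Euclidean distance $\sqrt{24W/t}$ of every point of $T$.
\end{lemma}

As $t$ grows, the $q$th root of the size of this net increases more slowly than
its radius decreases, provided that $q$ is a large enough multiple of $d$. This
gives a moment bound.

\begin{lemma}\label{lem:moment}
Let $t\ge1$ be an integer, $q\ge6d\ln(4t)$, $1\le r\le q$ and $b\in\R$. With
$\rho=\sup_\theta\|\bg(\theta)-(b,\dots,b)\|_2$,
\[
\|V\|_{L^r}\le68\sqrt q\,\bigl\|(\rho^2+W/t)^{1/2}\bigr\|_{L^r}.
\]
\end{lemma}

For $b=0$ we have $\rho^2\le\mu+V$. The lemma then becomes a quadratic
inequality for $\|V\|_{L^q}$, whose solution proves Theorem~\ref{thm:main} when
$\mbar\ge2$. When $\mbar$ is close to $1$, the algorithm may draw far fewer than
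$D$ points. It succeeds because the reweighted losses are then nearly constant
on average.

\begin{lemma}\label{lem:width}
$\E W\le2M\ln\mbar$.
\end{lemma}

\begin{remark}
The proof for $\mbar\ge2$ uses the ball and formula~\eqref{eq:m} only through
the inequality $g_n\le1$. The approximation guarantee thus holds for any
nonempty $\Theta\subseteq\R^D$ and any sensitivity bounds
$m_n\ge\sup_{\theta\in\Theta}\phi(Z_n\cdot\theta)/F(\theta)$ whose mean is at
least $2$.
\end{remark}

\subsection{Large Tolerances}

The last sentence of Theorem~\ref{thm:main} departs from the wording
of~\cite{HCB}, which keeps $\eps^2$ for all $\eps>0$. Some change is necessary.

\begin{proposition}\label{prop:large}
For every $c>0$ there are a dataset in $\R^3$, a radius $R$ and a tolerance
$\eps>1$ such that Algorithm~\ref{alg}, with $\delta=1/2$ and any clustering,
never returns an $\eps$-coreset for $\ball_R$.
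\end{proposition}

\appendix

\section{Main Results}

We use the following four textbook facts. Here $\xi=(\xi_1,\dots,\xi_M)$ is a
vector of independent uniform signs, independent of the sample.

\begin{enumerate}
\item[(F1)] \emph{Counting cells} \cite[Section~6.1]{Matousek}. A list of
$n\ge d$ strict affine inequalities on $\R^d$ has at most
$\sum_{i\le d}\binom ni\le(en/d)^d$ patterns of truth values. (Choose a point
for each pattern and tighten the inequalities slightly. The points then lie in
distinct open cells of an arrangement of at most $n$ hyperplanes.)
\item[(F2)] \emph{Khintchine's inequality} \cite{Haagerup}. For $q\ge2$ and
$y\in\R^M$, we have $\|\xi\cdot y\|_{L^q}\le\sqrt q\,\|y\|_2$.
\item[(F3)] \emph{Symmetrization} \cite[Lemma~6.3]{LT}. For bounded functions
$f_1,\dots,f_N$ on $\Theta$ and $r\ge1$,
\[
\Bigl\|\sup_\theta\Bigl|\sum_j\bigl(f_{I_j}(\theta)-\E f_{I_j}(\theta)\bigr)
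\Bigr|\Bigr\|_{L^r}
\le2\Bigl\|\sup_\theta\Bigl|\sum_j\xi_jf_{I_j}(\theta)\Bigr|\Bigr\|_{L^r}.
\]
\item[(F4)] \emph{Bounded differences} \cite[Theorem~6.2]{BLM}. Suppose that a
function of $M$ independent variables changes by at most $1$ when any one of
them is changed. Then it exceeds its mean by more than
$\sqrt{M\ln(1/\delta)/2}$ with probability at most $\delta$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
With $v=e^{-s}$ we have $\phi=\ln(1+v)$, $\phi'=-v/(1+v)$ and
$\phi''=v/(1+v)^2$. The inequalities $v/(1+v)\le\ln(1+v)\le v$ give
$|\phi'|\le\phi$ and $\phi\phi''\le(\phi')^2$. In particular,
$(1/\phi)''=(2(\phi')^2-\phi\phi'')/\phi^3\ge0$. So for either choice, $\psi$ is
convex and $\ln\psi$ is $1$-Lipschitz. Using these two properties in turn,
\[
\sum_\ell\psi(Z_\ell\cdot\theta)
\ge\psi(Z_n\cdot\theta)+\sum_i|G_i^{(-n)}|\,\psi(\bar Z_i^{(-n)}\cdot\theta)
\ge\frac{N}{m_n}\,\psi(Z_n\cdot\theta).\qedhere
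\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Assume $W>0$, since otherwise $T$ is a single point. Writing $s=Z_n\cdot\theta$
and $F=F(\theta)$, define three functions of $\theta$:
\[
\alpha_n=\frac{\max(-s,0)}{m_nF},\qquad
\beta_n=\frac{e^{-|s|}}{2m_nF},\qquad
\zeta_n=e^{-|s|}.
\]
Since $\phi(s)=\max(-s,0)+\ln(1+e^{-|s|})$,
\[
g_n=\alpha_n+2\beta_n\chi(\zeta_n),
\qquad\text{where}\quad
\chi(z)=\frac{\ln(1+z)}{z}=\int_0^1\frac{dv}{1+vz}.
\]
On $[0,1]$ we have $\frac12\le\chi\le1$ and $|\chi'|\le\frac12$. As $g_n\le1$,
all three functions take values in $[0,1]$. If $\Delta$ denotes the change
between two parameter values, it follows that
\begin{equation}\label{eq:lip}
|\Delta g_n|\le|\Delta\alpha_n|+2|\Delta\beta_n|+|\Delta\zeta_n|.
\end{equation}

A random \emph{test} picks $j$ with probability $w_{I_j}/W$, sets $n=I_j$, and
picks $u$ uniformly from $(0,1)$. Its outcome at $\theta$ records which of
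$\alpha_n,\beta_n,\zeta_n$ exceed $u$. Given $j$, two parameters have different
outcomes with probability at least
$\max(|\Delta\alpha_n|,|\Delta\beta_n|,|\Delta\zeta_n|)\ge|\Delta g_n|/4$,
by~\eqref{eq:lip}. Since $w_n\ge|\Delta g_n|$, a test separates them with
probability at least
\begin{equation}\label{eq:sep}
\|\Delta\bg\|_2^2/(4W).
\end{equation}
On the other hand, the outcome is determined by the five inequalities
\[
-s>um_nF,\qquad \pm s+\ln F<-\ln(2um_n),\qquad \pm s<-\ln u,
\]
which are \emph{affine} in the point $(\theta,F,\ln F)\in\R^d$.

Suppose that $K=(4t)^{2d}$ parameters have vectors $\bg(\theta)$ at pairwise
distances greater than $\sqrt{24W/t}$. Run $dt^2$ independent tests. By (F1)
there are at most $(5et^2)^d<K$ sequences of outcomes, so some pair is always
left unseparated. But by~\eqref{eq:sep}, each test separates a given pair with
probability at least $6/t$. The expected number of unseparated pairs is thus at
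most
\[
K^2e^{-6dt}=\bigl(4te^{-3t/2}\bigr)^{4d}<1,
\]
where we used $e^{3t/2}\ge3et/2>4t$. This is a contradiction. A maximal subset
of $T$ with pairwise distances greater than $\sqrt{24W/t}$ therefore has fewer
than $K$ points, and it is the required net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Condition on the sample and translate $T$ by $-(b,\dots,b)$. For $\ell\ge0$,
Lemma~\ref{lem:net} with $4^\ell t$ in place of $t$ gives a net
$T_\ell\subseteq T$ of radius $h_\ell=2^{-\ell}\sqrt{24W/t}$, with
\[
|T_\ell|^{1/q}\le(4t)^{2d(\ell+1)/q}\le e^{(\ell+1)/3}\le2^{(\ell+1)/2}.
\]
Let $U_0=T_0$. For $\ell\ge1$, form $U_\ell$ by subtracting from each point of
$T_\ell$ a nearest point of $T_{\ell-1}$. Every point of $T_L$ is a sum of one
vector from each of $U_0,\dots,U_L$. Since $h_L\to0$,
\[
\sup_{y\in T}|\xi\cdot y|\le\sum_{\ell\ge0}\max_{y\in U_\ell}|\xi\cdot y|.
\]
Bound the $q$th power of each maximum by the sum of the $q$th powers. By (F2),
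the $\ell$th term then has $L^q$ norm at most
$\sqrt q\,|T_\ell|^{1/q}\max_{y\in U_\ell}\|y\|_2$. Hence, with respect to the
signs,
\begin{align*}
\Bigl\|\sup_{y\in T}|\xi\cdot y|\Bigr\|_{L^q}
&\le\sqrt q\,\Bigl(\sqrt2\,\rho+\sum_{\ell\ge1}2^{(\ell+1)/2}h_{\ell-1}\Bigr)\\
&\le\sqrt q\,\bigl(\sqrt2\,\rho+33.5\sqrt{W/t}\bigr)
\le34\sqrt q\,(\rho^2+W/t)^{1/2}.
\end{align*}
The $L^r$ norm is no larger. Take the $L^r$ norm over the sample and apply (F3)
with $f_n=g_n-b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $\theta$. Let $x_n=\phi(Z_n\cdot\theta)/F(\theta)$, and let $H$ be the
harmonic mean of $x_1,\dots,x_N$. The sequences $x_n$ and $H/x_n$ both have
average $1$, and both are at most $m_n$ by Lemma~\ref{lem:sens}. Expanding
$(m_n-x_n)(m_n-H/x_n)\ge0$ gives
\[
H/m_n\ge x_n+H/x_n-m_n.
\]
Averaging over $n$ yields $\kappa H\ge2-\mbar$, where
$\kappa=\frac1N\sum_n1/m_n$. Therefore
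\[
m_ng_n(\theta)=x_n\ge\frac{H}{m_n}\ge\frac{2-\mbar}{\kappa m_n}.
\]
The right side does not depend on $\theta$, and its average over $n$ is
$2-\mbar$. It follows that
\[
\frac{\E W}{M}
=\frac1{N\mbar}\sum_n\Bigl(m_n-\inf_\theta m_ng_n(\theta)\Bigr)
\le\frac{2(\mbar-1)}{\mbar}\le2\ln\mbar.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For either range of $\eps$, the choice of $M$ gives
$\Lambda\le\min(\eps,\eps^2)\mu/c$. We must show that
$\Pr(V>\eps\mu)\le\delta$.

\emph{Case $\mbar\ge2$.} Apply Lemma~\ref{lem:moment} with $b=0$,
$t=\lceil\mbar\rceil$ and $r=q=6d\ln(4t)+\ln(1/\delta)$. Since $g_n^2\le g_n$
and $W\le M$, we have $\rho^2\le\mu+V$ and $W/t\le\mu$. With $A=68^2q$, we get
\[
\|V\|_{L^q}^2\le A\bigl(2\mu+\|V\|_{L^q}\bigr),
\qquad\text{and so}\qquad
\|V\|_{L^q}\le A+\sqrt{2A\mu}.
\]
Now $4t\le8\mbar\le\mbar^4$ and $d\le2(D+1)$, so $q\le48\Lambda$ and
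$A\le\min(\eps,\eps^2)\mu/32$. Thus
$\|V\|_{L^q}\le(\frac1{32}+\frac14)\eps\mu\le\eps\mu/e$. Markov's inequality
gives $\Pr(V>\eps\mu)\le e^{-q}\le\delta$.

\emph{Case $\mbar<2$.} Apply Lemma~\ref{lem:moment} with $b=t=r=1$ and $q=9d$.
Here $\rho^2\le\sum_jw_{I_j}^2\le W$, so Jensen's inequality and
Lemma~\ref{lem:width} give
\[
\E V\le204\sqrt{2d\,\E W}\le408\sqrt{dM\ln\mbar}\le580\sqrt{M\Lambda}.
\]
Changing one index changes $V$ by at most $1$. By (F4) and $M\le2\mu$, with
probability at least $1-\delta$,
\[
V\le581\sqrt{M\Lambda}\le581\sqrt{2/c}\;\eps\mu\le\eps\mu.
\]

\emph{Running time.} Assigning the points to clusters and computing the size and
sum of each cluster takes $O(Nk)$ steps. Each $\bar Z_i^{(-n)}$ is then
available in $O(1)$ steps, and each $m_n$ in $O(k)$. The multinomial vector is
generated by at most $N$ successive binomial draws.
\end{proof}

\section{Large Tolerances}

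As in the sensitivity lower bounds of~\cite{HCB}, we use data in which any one
observation can be made to dominate the loss.

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $Z_n=(1,n,n^2)$ and $\theta_n=\tau(n^2,-2n,1)$, so that
$Z_\ell\cdot\theta_n=\tau(\ell-n)^2$. Choose $\tau>0$ with
$N\phi(\tau)\le\phi(0)$, and let $R=\max_n\|\theta_n\|_2$. At $\theta_n$,
observation $n$ carries at least half of the total loss. Lemma~\ref{lem:sens}
gives $N/2\le m_n\le N$ for all $n$, and hence $1/p_n\ge N/2$.

Take $\eps=N/8$. Since $\mbar\le N$, we have $M=1$ once $N$ is large enough in
terms of $c$. If $n$ is the index drawn, then
$\tilde{\mathcal L}(\theta_n)/\mathcal L(\theta_n)\ge1/(2p_n)\ge N/4$, which
exceeds $1+\eps$ for $N>8$.
\end{proof}

\end{document}
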